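# ON SEMI-CONTINUOUS SUBGRADIENTS OF CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $E$ be a real Banach space, regarded as a subspace of $E^{**}$, and let $P$ be a weak\* closed convex cone in $E^*$. Throughout the paper $f$ is a proper convex function on $E^*$ which is lower semi-continuous (l.s.c.) in the *norm* topology, and whose effective domain $\operatorname{dom} f=\{\mu\mid f(\mu)<\infty\}$ lies in $P$. Its conjugate on $E^{**}$ is $f^*(\Phi)=\sup_z\{\Phi(z)-f(z)\}$. For $\epsilon\ge0$, $\mu\in\operatorname{dom} f$ and $\Phi\in E^{**}$, we write $\Phi\in\partial_\epsilon f(\mu)$ if

$$f(z)\ge f(\mu)+\Phi(z-\mu)-\epsilon\quad\text{for all } z\in E^*.\tag{1.1}$$

The elements of $\partial f(\mu)=\partial_0f(\mu)$ are the *subgradients* of $f$ at $\mu$.

A subgradient can be very irregular. When $E^*$ is a space of measures, for instance, it need not be given by any function. We shall look for subgradients in the set

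$$U=\{\varphi\in E^{**}\mid \varphi\text{ is weak* upper semi-continuous (u.s.c.) on }P\}.$$

This is a convex cone containing $E$. By the Krein–Šmulian theorem it suffices to test the semi-continuity on bounded subsets of $P$, so $U$ is norm closed. If $P=E^*$, then $U=E$. If $E=C(X)$ with $X$ compact Hausdorff, and $P$ is the cone of positive measures, then $U$ consists of the bounded u.s.c. functions on $X$.

Let $G$ be the set of pairs $(\mu,\varphi)$ with $\varphi\in U\cap\partial f(\mu)$. The following conditions express that $G$ is large.

(A) For each $\mu\in\operatorname{dom} f$ there are $(\mu_n,\varphi_n)\in G$ with $\|\mu_n-\mu\|\to0$ and $f(\mu_n)\to f(\mu)$.

(B) $f(\nu)=\sup\{f(\mu)+\varphi(\nu-\mu)\mid(\mu,\varphi)\in G\}$ for all $\nu\in E^*$.

(A\*) For each $\varphi\in U\cap\operatorname{dom} f^*$ there are $(\mu_n,\varphi_n)\in G$ with $\|\varphi_n-\varphi\|\to0$ and $f^*(\varphi_n)\to f^*(\varphi)$.

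(B\*) $f^*(\Psi)=\sup\{f^*(\varphi)+(\Psi-\varphi)(\mu)\mid(\mu,\varphi)\in G\}$ for all $\Psi\in E^{**}$.

(D) Whenever $\Phi\in\partial f(\mu)$, $\varphi\in U$, $\nu\in P$ and $\delta>0$, there is $(\bar\mu,\bar\varphi)\in G$ with
$$\|\bar\mu-\mu\|\le\delta,\qquad\|\bar\varphi-\varphi\|\le\|\Phi-\varphi\|+\delta,\qquad\bar\varphi(\nu-\mu)\ge\Phi(\nu-\mu)-\delta.$$

The main theorem of Brøndsted and Rockafellar [5], which grew out of the work of Bishop and Phelps [3], says that the first four conditions hold when $P=E^*$ and $f$ is weak\* l.s.c. (Such an $f$ is the conjugate of a function on $E$, and in [5] the stars are attached the other way round.) In that case (D) is due in substance to Gossez [11]. If $f$ is only norm l.s.c., their theorem still applies to the Banach space $E^*$, but it gives no information about the subgradients beyond their belonging to $E^{**}$. Later extensions sharpen the estimates [4], or treat epi-pointed functions on locally convex spaces [8], or functions on geodesic spaces [9]. They do not address the regularity of the subgradients.

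We shall show that, for certain cones, weak\* lower semi-continuity can be replaced by two much weaker requirements on the epigraph $\operatorname{epi} f=\{(z,t)\mid t\ge f(z)\}$. Give $E^*\times R$ its weak\* topology. A subset $S$ is *measure convex* if it contains the closed convex hull of each of its compact subsets. For an epigraph, this is a form of Jensen's inequality. The set $S$ is *K-analytic* if $S=\bigcup\{T(s)\mid s\in N^N\}$, where each $T(s)$ is compact and $\{s\mid T(s)\subseteq V\}$ is open for every open $V$. The K-analytic sets include the closed sets and are stable under countable unions and intersections. For separable $E$ they are the analytic sets, and so include all Borel sets [15].

We call $P$ a *Fatou cone* if, for every sequence $\varphi_n\in U$ with $\|\varphi_n\|\le r$, every $\rho\in P$ and every $\eta>0$, there is $\varphi\in U$ such that

$$\|\varphi\|\le r+\eta,\qquad\varphi\le\limsup\varphi_n\ \text{ on }P,\qquad\varphi(\rho)\ge\limsup\varphi_n(\rho)-\eta.\tag{1.2}$$

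Our main result is that all five conditions hold in each of two cases:

(a) *$f$ is weak\* l.s.c. and $P$ is arbitrary;*

(b) *$\operatorname{epi} f$ is K-analytic and measure convex, and $P$ is a Fatou cone.*

Case (a) contains the theorem of [5], which is also used in the proof. The substantial extension is (b). We shall prove that the positive functionals on any unital C\*-algebra form a Fatou cone. Thus a norm l.s.c. convex function of measures, or of states, whose epigraph is K-analytic and measure convex has u.s.c. subgradients on a norm dense subset of its domain, and is determined by them. It may have no continuous subgradient at all. Measure convexity is necessary for (B), and for separable $E$ the Fatou cones are exactly those on which (D) holds for all such functions. Examples show that neither K-analyticity nor the restriction on $P$ can be omitted from (b).

The closest earlier results are separation theorems. The separation of a measure from a convex set of measures singular to it goes back to Rainwater for compact sets, and to Mokobodzki for analytic measure convex sets; see [12], [16] and the recent note of Preiss [14]. Clouâtre and Timko [7] treat weak\* closed convex sets of states. From this circle of ideas we take the combination of a minimax theorem with Choquet's capacitability argument [6], and the commutative case of Lemma 1 is a variant of those results. What we believe to be new is the existence of *exact* semi-continuous subgradients, the noncommutative case beyond weak\* closed sets, and the characterization of the cones.

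**2. The existence of Fatou cones.** We shall use the following fact [2, Corollary I.1.4]. A bounded u.s.c. affine function on a compact convex set is the pointwise limit of the decreasing net of all continuous affine functions strictly above it. Applied to bounded parts of $P$, this gives

$$\varphi(z_0)=\int\varphi\,d\theta\qquad(\varphi\in U)\tag{2.1}$$

whenever $\theta$ is a Radon probability measure on a weak\* compact subset of $P$ and $z_0$ is its barycenter. Recall also that the closed convex hull of a weak\* compact set $L$ is compact, and consists of the barycenters of the Radon probability measures on $L$.

If $E$ is reflexive, every $P$ is a Fatou cone, since the weak limit of a suitable subsequence satisfies (1.2). The next theorem provides nonreflexive examples.

THEOREM 1. *Let $E$ be the self-adjoint part of a unital C\*-algebra $\mathcal A$. Then the cone $P$ of positive functionals is a Fatou cone.*

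PROOF. Identify $E^{**}$ with the self-adjoint part of $\mathcal A^{**}$, acting on the Hilbert space of the universal representation. Semi-continuity will mean weak\* semi-continuity on $P$.

We first recall that inversion exchanges the two kinds of semi-continuity (cf. [1]). Let $h\in E^{**}$ be positive and invertible. The continuous affine functions on the state space are the elements of $E$. Hence, if $h$ is u.s.c., the fact quoted above makes it the strong limit of a bounded decreasing net in $E$. If $h$ is l.s.c., it is the strong limit of an increasing net in $E$, which may be taken to lie above a positive multiple of $1$. On operators lying above a fixed positive multiple of $1$, inversion reverses order and is strongly continuous. So in the first case $h^{-1}$ is the strong limit of an increasing net in $E$, and is l.s.c. In the second case $h^{-1}$ is u.s.c.

Now let $\varphi_n$, $r$, $\rho$ and $\eta$ be given. Choose a vector $\xi$ with $\varphi(\rho)=\langle\varphi\xi,\xi\rangle$ for all $\varphi\in E^{**}$, and put $l=\limsup\varphi_n(\rho)$. Passing to a subsequence, we may assume that $\varphi_n(\rho)\to l$ and that $\varphi_n\xi$ converges weakly. Fix $0<\epsilon\le1$, put $b_n=\varphi_n+(r+\epsilon)1$, and let $\zeta$ be the weak limit of $b_n\xi$. Then

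$$\beta:=\langle\zeta,\xi\rangle=l+(r+\epsilon)\|\xi\|^2,\qquad\|\zeta\|\le(2r+1)\|\xi\|.$$

By Mazur's theorem there are convex combinations $c_n$ of $b_n,b_{n+1},\dots$ with $\|c_n\xi-\zeta\|\le2^{-n}\epsilon^2$. They are u.s.c., and $\epsilon1\le c_n\le(2r+\epsilon)1$. Consequently

$$\|c_n^{-1}\zeta-\xi\|\le2^{-n}\epsilon.$$

Since $c_n^{-1}$ is the strong limit of an increasing net in $E$, we can write $c_n^{-1}=p_n+d_n$, where $p_n\in E$, $d_n$ is positive and l.s.c., and $\|d_n\zeta\|\le2^{-n}\epsilon$. Then $\|p_n\zeta-\xi\|\le2^{1-n}\epsilon$, so that

$$\big\||p_{n+1}-p_n|\zeta\big\|=\|(p_{n+1}-p_n)\zeta\|\le3\cdot2^{-n}\epsilon.$$

Define

$$h_m=p_1+\sum_{n=1}^m\big(|p_{n+1}-p_n|+d_n\big).$$

The $h_m$ are l.s.c. and increase with $m$, and $h_m\ge p_n+d_n=c_n^{-1}$ for $n\le m$. Adding the estimates above, we obtain

$$\langle h_m\zeta,\zeta\rangle\le\beta+5\epsilon\|\zeta\|.\tag{2.2}$$

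The inverses $h_m^{-1}$ are u.s.c. They decrease to an element $w\in U$, and $0\le w\le c_n$ for every $n$. Expanding $\|h_m^{-1/2}\xi-h_m^{1/2}\zeta\|^2\ge0$ and using (2.2), we find

$$\langle h_m^{-1}\xi,\xi\rangle\ge2\beta-\langle h_m\zeta,\zeta\rangle\ge\beta-5\epsilon\|\zeta\|.\tag{2.3}$$

Put $\varphi=w-(r+\epsilon)1$. Then $\varphi\in U$ and $-(r+\epsilon)1\le\varphi\le r1$. For $z\in P$, the inequality $w\le c_n$ gives $\varphi(z)\le\sup_{k\ge n}\varphi_k(z)$ for every $n$. Finally $\varphi(\rho)\ge l-5\epsilon(2r+1)\|\xi\|$ by (2.3). Thus (1.2) holds if $\epsilon$ is small enough.

REMARK. In the commutative case one can simply take the infimum of a tail of almost everywhere convergent convex combinations. Infima are not available in general. The passage to inverses supplies a common lower bound which remains positive, and this is what controls the norm in (1.2).

**3. Existence of semi-continuous subgradients.** We shall need two results of [5], applied to the Banach space $E^*$. The first is the Lemma of that paper:

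(3.1) *If $\varphi\in\partial_\epsilon f(\mu)$ and $\epsilon,\lambda>0$, there are $\mu'$ and $\Phi\in\partial f(\mu')$ with $\|\mu'-\mu\|\le\lambda$ and $\|\Phi-\varphi\|\le\epsilon/\lambda$.*

The second is the first assertion of its Theorem 2:

(3.2) *Conditions* (A) *and* (B) *hold if $U$ is replaced by $E^{**}$ in the definition of $G$.*

We begin by exchanging an arbitrary subgradient for an approximate one in $U$.

LEMMA 1. *Assume* (a) *or* (b). *Let $\Phi\in\partial f(\mu)$, $\varphi\in U$, $\nu\in P$ and $\delta>0$. Then there is $\psi\in U\cap\partial_\delta f(\mu)$ with*

$$\|\psi-\varphi\|\le\|\Phi-\varphi\|+\delta,\qquad\psi(\nu-\mu)\ge\Phi(\nu-\mu)-\delta.$$

PROOF. Put $\Psi=\Phi-\varphi$ and $r=\|\Psi\|$.

Assume (a). Then $g=f-\varphi$ is weak\* l.s.c., so it is the conjugate of the l.s.c. proper convex function $h(a)=f^*(\varphi+a)$ on $E$. The epigraph of $h^{**}$ is the weak\* closure of that of $h$, and $h^{**}(\Psi)=\Psi(\mu)-g(\mu)$. Hence $\Psi$ lies in the weak\* closure of the convex set

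$$M=\{a\in E\mid h(a)\le a(\mu)-g(\mu)+\delta,\ \ a(\nu-\mu)\ge\Psi(\nu-\mu)-\delta\}.$$

Some $a\in M$ has $\|a\|<r+\delta$. Otherwise we could separate $M$ from the open ball of that radius, and obtain a unit vector $z\in E^*$ with $\Psi(z)\ge r+\delta$. Now $\psi=\varphi+a$ is as required.

Assume (b) from here on. Say that $u\in U$ is *$\gamma$-good* for a set $S\subseteq\operatorname{epi} f$ if

$$\|u\|\le r+\gamma,\qquad u(\nu-\mu)\ge\Psi(\nu-\mu)-\gamma,\tag{3.3}$$

$$t\ge f(\mu)+(\varphi+u)(z-\mu)-\gamma\quad\text{for all }(z,t)\in S.\tag{3.4}$$

Let $\mathcal C$ be the family of sets $S\subseteq\operatorname{epi} f$ which have a $\gamma$-good element for every $\gamma>\delta/2$. Subsets of members of $\mathcal C$ belong to $\mathcal C$. It suffices to prove that $\operatorname{epi} f\in\mathcal C$, for we may then take $\psi=\varphi+u$ with $u$ $\delta$-good for $\operatorname{epi} f$.

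*Every compact set $L\subseteq\operatorname{epi} f$ has a relatively open neighborhood belonging to $\mathcal C$.* Let $C$ be the closed convex hull of $L\cup\{(\mu,f(\mu))\}$. It is compact, and it lies in $\operatorname{epi} f$ by measure convexity. For $(z,t,s)\in C\times[0,1]$ and $a\in E$ with $\|a\|\le r$, put

$$H(z,t,s;a)=t-f(\mu)-(\varphi+a)(z-\mu)+s(a-\Psi)(\nu-\mu).$$

This function is affine in $a$, and is affine and l.s.c. in the variable $(z,t,s)$, which ranges over a compact convex set. By Fan's minimax theorem [10], the minimum over $(z,t,s)$ and the supremum over $a$ may be interchanged. For fixed $(z,t,s)$, Goldstine's theorem shows that the supremum is at least the value obtained by substituting $\Psi$ for $a$. That value is $t-f(\mu)-\Phi(z-\mu)\ge0$. Hence there is an $a$ with $H>-\delta/2$ throughout $C\times[0,1]$.

Taking $(z,t,s)=(\mu,f(\mu),1)$, we see that $u=a$ satisfies (3.3) with $\gamma=\delta/2$. Taking $s=0$, we see that $L$ lies in

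$$V=\{(z,t)\in\operatorname{epi} f\mid t>f(\mu)+(\varphi+a)(z-\mu)-\delta/2\}.$$

This set belongs to $\mathcal C$, and it is relatively open because $\varphi+a$ is u.s.c. on $P$.

*The union $S$ of an increasing sequence of sets $S_n\in\mathcal C$ belongs to $\mathcal C$.* Given $\gamma>\delta/2$, choose $\eta>0$ with $\gamma-\eta>\delta/2$, and let $u_n$ be $(\gamma-\eta)$-good for $S_n$. Passing to a subsequence, we may assume that $u_n(\mu)$ and $u_n(\nu)$ converge. Apply (1.2) with $\rho=\mu+\nu$. We obtain $u\in U$ with $\|u\|\le r+\gamma$, with $u\le\limsup u_n$ on $P$, and with $u(\mu+\nu)\ge\lim u_n(\mu+\nu)-\eta$. It follows that

$$\lim u_n(\mu)-\eta\le u(\mu)\le\lim u_n(\mu),\qquad u(\nu)\ge\lim u_n(\nu)-\eta.$$

These inequalities give (3.3). They also give

$$u(z-\mu)\le\limsup u_n(z-\mu)+\eta\quad\text{for all }z\in P.$$

Since each point of $S$ lies in all but finitely many $S_n$, this yields (3.4).

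Now suppose that $\operatorname{epi} f\notin\mathcal C$, and write $\operatorname{epi} f=\bigcup_sT(s)$ as in the definition of a K-analytic set. By the assertion on increasing unions, we can choose integers $n_1,n_2,\dots$ in succession so that none of the sets

$$S_k=\bigcup\{T(s)\mid s_i\le n_i\text{ for }i\le k\}$$

belongs to $\mathcal C$. The set $\Sigma=\{s\mid s_i\le n_i\text{ for all }i\}$ is compact, and hence so is $L=\bigcup_{s\in\Sigma}T(s)$. Let $V\in\mathcal C$ be a relatively open neighborhood of $L$. The open set $\{s\mid T(s)\subseteq V\}$ contains $\Sigma$. By compactness there is a $k$ such that it contains every sequence agreeing in its first $k$ terms with a member of $\Sigma$. Then $S_k\subseteq V$, so $S_k\in\mathcal C$. This contradiction proves the lemma.

Lemma 1 restores semi-continuity at the cost of exactness, while (3.1) does the opposite. We obtain both by alternating them. (For a similar use of successive approximation, see [13].)

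LEMMA 2. *Under* (a) *or* (b), *condition* (D) *holds.*

PROOF. Let $\Phi,\mu,\varphi,\nu,\delta$ be as in (D). Choose $0<\kappa\le1$ with $\kappa(3+2\|\nu-\mu\|)\le\delta$, and put $\lambda_n=2^{-n}\kappa$, $\epsilon_n=\lambda_n^2$ and $\mu_1=\mu$. Lemma 1 gives $\varphi_1\in U\cap\partial_{\epsilon_1}f(\mu_1)$ with

$$\|\varphi_1-\varphi\|\le\|\Phi-\varphi\|+\kappa,\qquad\varphi_1(\nu-\mu)\ge\Phi(\nu-\mu)-\kappa.\tag{3.5}$$

Suppose that $\varphi_n\in U\cap\partial_{\epsilon_n}f(\mu_n)$. By (3.1) there are $\mu_{n+1}$ and $\Phi_{n+1}\in\partial f(\mu_{n+1})$ with

$$\|\mu_{n+1}-\mu_n\|\le\lambda_n,\qquad\|\Phi_{n+1}-\varphi_n\|\le\lambda_n.$$

Lemma 1, applied to $\Phi_{n+1}$ and $\varphi_n$, gives $\varphi_{n+1}\in U\cap\partial_{\epsilon_{n+1}}f(\mu_{n+1})$ with $\|\varphi_{n+1}-\varphi_n\|\le2\lambda_n$.

The sequences $\mu_n$ and $\varphi_n$ converge in norm to limits $\bar\mu$ and $\bar\varphi$, with $\|\bar\mu-\mu\|\le\kappa$ and $\|\bar\varphi-\varphi_1\|\le2\kappa$. Together with (3.5), this gives the three inequalities in (D). Since $U$ is norm closed, $\bar\varphi\in U$. Since $f$ is norm l.s.c., we may pass to the limit in

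$$f(z)\ge f(\mu_n)+\varphi_n(z-\mu_n)-\epsilon_n$$

and conclude that $\bar\varphi\in\partial f(\bar\mu)$.

**4. Main theorem.** We can now prove the results announced in §1.

THEOREM 2. *Let $E$ be a Banach space, $P$ a weak\* closed convex cone in $E^*$, and $f$ a norm l.s.c. proper convex function on $E^*$ with $\operatorname{dom} f\subseteq P$. Suppose that either*

(a) *$f$ is weak\* l.s.c., or*

(b) *$\operatorname{epi} f$ is K-analytic and measure convex, and $P$ is a Fatou cone, for instance the cone of positive functionals on a unital C\*-algebra.*

*Then* (A), (B), (A\*), (B\*) *and* (D) *hold.*

*Conversely, for any $P$, condition* (B) *implies that $\operatorname{epi} f$ is measure convex. If $E$ is separable, and* (D) *holds for every $f$ as in the first sentence whose epigraph is K-analytic and measure convex, then $P$ is a Fatou cone.*

PROOF. Condition (D) is Lemma 2.

To prove (A), use (3.2) to find $\mu_n'\to\mu$ with $f(\mu_n')\to f(\mu)$ and $\Phi_n\in\partial f(\mu_n')$. Apply (D) at $\mu_n'$ with $\varphi=0$ and $\delta=\delta_n=1/(n\|\Phi_n\|+n)$. The resulting pairs $(\mu_n,\varphi_n)\in G$ satisfy $\mu_n\to\mu$ and

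$$f(\mu_n)\le f(\mu_n')+\|\varphi_n\|\delta_n\le f(\mu_n')+1/n.$$

Lower semi-continuity now gives (A). Condition (B\*) follows from (A), because $f^*(\varphi)+(\Psi-\varphi)(\mu)=\Psi(\mu)-f(\mu)$ for $(\mu,\varphi)\in G$.

Next, (3.1) and (D) together show that, if $\varphi\in U\cap\partial_\epsilon f(\mu)$ and $\epsilon,\lambda,\delta>0$, there is $(\bar\mu,\bar\varphi)\in G$ with

$$\|\bar\mu-\mu\|\le\lambda+\delta,\qquad\|\bar\varphi-\varphi\|\le\epsilon/\lambda+\delta.\tag{4.1}$$

Given $\varphi\in U\cap\operatorname{dom} f^*$ and $0<\epsilon\le1$, choose $\mu$ with $\varphi(\mu)-f(\mu)\ge f^*(\varphi)-\epsilon$, that is, with $\varphi\in\partial_\epsilon f(\mu)$. Take $\lambda=\|\mu\|+1$ and $\delta=\epsilon/\lambda$ in (4.1). Then $\|\bar\mu\|\le2\lambda$ and $\|\bar\varphi-\varphi\|\le2\epsilon/\lambda\le2\epsilon$, so that

$$f^*(\bar\varphi)=\bar\varphi(\bar\mu)-f(\bar\mu)\le f^*(\varphi)+4\epsilon.$$

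Since $f^*$ is norm l.s.c., this proves (A\*).

The supremum in (B) is at most $f(\nu)$. For the reverse inequality, suppose first that $\nu\in P$, and let $\alpha<f(\nu)$. By (3.2) there are $\mu$ and $\Phi\in\partial f(\mu)$ with $f(\mu)+\Phi(\nu-\mu)>\alpha$. The pair given by (D) with $\varphi=0$ satisfies

$$f(\bar\mu)+\bar\varphi(\nu-\bar\mu)\ge f(\mu)+\Phi(\nu-\mu)-\delta(2\|\Phi\|+1+\delta),$$

and this exceeds $\alpha$ when $\delta$ is small. If $\nu\notin P$, choose $a\in E$ with $a\le0$ on $P$ and $a(\nu)>0$. By (A) there is some $\varphi\in U\cap\operatorname{dom} f^*$, and $f^*(\varphi+sa)\le f^*(\varphi)$ for $s>0$. The supremum in (B) is that of $\bar\varphi(\nu)-f^*(\bar\varphi)$ over $(\bar\mu,\bar\varphi)\in G$. By (A\*) it is at least $(\varphi+sa)(\nu)-f^*(\varphi)$ for every $s>0$, and is therefore $+\infty$.

We turn to the converses. If (B) holds, $\operatorname{epi} f$ is an intersection of sets $\{(z,t)\in P\times R\mid t\ge\varphi(z)-c\}$ with $\varphi\in U$. Each of these is measure convex by (2.1), and hence so is $\operatorname{epi} f$.

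Finally, let $E$ be separable, let $\varphi_n\in U$ with $\|\varphi_n\|\le r$, and let $\rho\in P$. Define

$$f(z)=\limsup\varphi_n(z)\ \text{ for }z\in P,\qquad f(z)=+\infty\ \text{ otherwise}.\tag{4.2}$$

This function is convex, positively homogeneous and weak\* Borel, and is Lipschitz on $P$ with constant $r$. Its epigraph is measure convex by (2.1) and Fatou's lemma. Let $\Phi$ be a weak\* cluster point of a subsequence along which $\varphi_n(\rho)\to f(\rho)$. Then $\Phi\in\partial f(\rho)$ and $\|\Phi\|\le r$. Condition (D) with $\varphi=0$ gives $(\bar\mu,\bar\varphi)\in G$ with $\|\bar\mu-\rho\|\le\delta$ and $\|\bar\varphi\|\le r+\delta$. By homogeneity, $\bar\varphi\le f$ and $\bar\varphi(\bar\mu)=f(\bar\mu)$. Hence $\bar\varphi(\rho)\ge f(\rho)-(2r+\delta)\delta$, and $\bar\varphi$ satisfies (1.2) when $\delta$ is small.

REMARK 1. Let $C$ be a nonempty set of states of a unital C\*-algebra which is norm closed, K-analytic and measure convex. Applied to the indicator function of $C$, the theorem gives a result of Bishop–Phelps type: *every u.s.c. element of the bidual is a norm limit of u.s.c. elements which attain their maximum on $C$, and every state outside $C$ is strictly separated from $C$ by such an element.* The set $C$ may be weak\* dense in the state space, as the nonatomic probability measures on $[0,1]$ are. In that case continuous elements separate no state from $C$.

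REMARK 2. Let $X$ be compact metric, let $E=C(X)$ with $P$ the positive measures, and let $f$ satisfy (b). Then *every bounded Borel function $g$ on $X$ with $f^*(g)<\infty$ is a uniform limit of Borel functions which are subgradients of $f$.* Indeed, by the monotone class theorem, bounded Borel functions define weak\* Borel functionals which obey (2.1). Thus $\operatorname{epi}(f-g)$ is analytic, and it is measure convex by (B). It remains to apply (A\*) to $f-g$ with $\varphi=0$.

**5. Counterexamples.** We show first that:

*In case* (b), *$f$ may have no subgradient in $E$, and not even an l.s.c. one.*

Let $E=C[0,1]$, with $P$ the positive measures. Put $g(p/q)=1/q$ for fractions in lowest terms, and $g=1$ at the irrationals. Let $f(\mu)=\int g\,d\mu$ for probability measures $\mu$, and $f=+\infty$ elsewhere. Then (b) holds. If a bounded Borel function $\psi$ is a subgradient at $\mu$, then testing (1.1) on point masses gives a constant $c$ such that

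$$\psi+c\le g,\qquad\int(\psi+c)\,d\mu=\int g\,d\mu>0.\tag{5.1}$$

If $\psi$ is l.s.c., the first relation forces $\psi+c\le0$, contradicting the second.

The same example shows that one cannot take $\bar\mu=\mu$ in (D). When $\mu$ is Lebesgue measure, $g$ is a subgradient at $\mu$. But a u.s.c. function $\psi+c$ satisfying (5.1) would equal $1$ almost everywhere, and so be at least $1$ everywhere, whereas $g(1/2)=1/2$.

*The assumption that $P$ is a Fatou cone cannot be omitted from* (b).

Let $E$ be any nonreflexive Banach space, for instance $C[0,1]$, and let $P=E^*$. By Šmulian's criterion there is a decreasing sequence of nonempty bounded closed convex sets $C_n\subseteq E$ with empty intersection. Choose $\varphi_n\in C_n$ and define $f$ by (4.2). As before, $f$ is Lipschitz and its epigraph is measure convex. The epigraph is K-analytic, since it equals

$$\bigcap_k\bigcup_m\bigcap_{n\ge m}\{(z,t)\mid\varphi_n(z)\le t+1/k\}.$$

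A subgradient $a\in U=E$ would satisfy $a\le f$ by homogeneity. It would then be majorized by the support function of every $C_n$, and so would belong to every $C_n$. Thus $G$ is empty.

*K-analyticity cannot be omitted from* (b).

Return to the positive measures on $[0,1]$. Let $Z$ be a Bernstein set, so that every closed set contained in $Z$ or in its complement is countable. Let $C$ consist of the probability measures carried by countable subsets of $Z$, and let $f$ be the indicator function of this norm closed convex set. If $L\subseteq C$ is weak\* compact, each set

$$\{x\mid\mu(\{x\})\ge1/k\text{ for some }\mu\in L\}$$

is closed and contained in $Z$, hence countable. A single countable subset of $Z$ therefore carries all members of $L$, and so carries all their barycenters. Thus $\operatorname{epi} f$ is measure convex.

Now let $(\mu,\varphi)\in G$. Then $\varphi\le\varphi(\mu)$ on $Z$. The closed sets $\{x\mid\varphi(x)\ge\varphi(\mu)+1/k\}$ miss $Z$ and are countable, so $\varphi(\nu)\le\varphi(\mu)$ when $\nu$ is Lebesgue measure. At this $\nu$ the supremum in (B) is at most $0$, although $f(\nu)=+\infty$.
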